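# A fourth-root condition number bound for the randomly started mixed primal–dual bases algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed primal–dual bases algorithm projects a data vector onto a cone given by $m$ linear inequalities in $\mathbb R^n$, by following one line segment from a starting point to the data. Meyer (1999) extended it to $m>n$ and showed that it stops after finitely many steps in the absence of ties. We bound the number of steps, in exact arithmetic, for every constraint matrix and every data vector. With a uniformly random starting direction and a random rule for ties, the exact projection is reached in $O(m^{5/4}n^2\kappa^{1/4}\log(30\kappa))$ expected steps. Here $\kappa$ is a condition number of the constraints; for a nonsingular square constraint matrix it is that of the Gram matrix. Neither the matrix nor the data is perturbed.

No choice of starting point that is independent of the data can lower the exponent $1/4$ while keeping a polynomial dependence on $m$ and $n$. For $m=n$, if such a starting point must also lie in the constraint cone, the best exponent is $1/2$. Polynomial bounds follow for equally spaced, unweighted convex–concave and bell-shaped regression.

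**Keywords:** Cone projection; Shape-restricted regression; Dual basis; Condition number; Randomized algorithm

## 1. Introduction

Least-squares regression under shape assumptions leads to the problem

$$\text{minimize } \|y-\theta\|^2 \quad\text{over}\quad \Omega=\{\theta\in\mathbb R^n: A\theta\ge 0\}, \tag{1}$$

where $A$ is an $m\times n$ matrix with nonzero rows. Weights can be removed by a change of variable. The solution is the projection $\Pi(y|\Omega)$. The following two cases, taken from Meyer (1999), have more constraints than dimensions.

**Example 1 (convex–concave growth curve).** The signs of the $n-2$ second differences are prescribed, together with those of the first value and the two end slopes. Here $m=n+1$.

**Example 2 (bell-shaped curve).** The signs of the second differences, both end values and both end slopes are prescribed. Here $m=n+2$.

Write $\Gamma=[\gamma^1\cdots\gamma^m]=-A'$. Call $J\subseteq\{1,\dots,m\}$ *independent* if the columns of $\Gamma_J=[\gamma^j]_{j\in J}$ are linearly independent. Each independent set determines a cone in $\mathbb R^n$, its sector, on which $\Pi(\cdot|\Omega)$ is linear. The mixed primal–dual bases algorithm tracks the sectors along the segment from a starting point $y^0$ to $y$. A *step* adds one index to $J$ or removes one.

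Fraser and Massam (1989) proved finite termination for full row rank, and Meyer (1999) extended the algorithm to irreducible matrices with $m>n$. The termination argument counts all the sectors, so the bound it gives is exponential. For $m>n$ it also leaves certain ties unresolved (see Section 4.2).

Let $\sigma$ be the least singular value of any $\Gamma_J$ with $J$ independent and nonempty, and put

$$\kappa=\|A\|^2/\sigma^2,$$

where $\|A\|$ is the spectral norm. If $A$ is square and nonsingular, $\kappa$ is the usual condition number of $AA'$, the Hessian of the dual of (1). Exact arithmetic and exact sampling are assumed throughout.

**Theorem 1.** *Let $A$ be any $m\times n$ matrix with nonzero rows, and let $y\in\mathbb R^n$. Choose the direction of $y^0$ uniformly at random, and find the starting set and break ties as in Section 4.2. With probability one the algorithm stops at $\Pi(y|\Omega)$. The expected number of steps, including those spent finding the starting set, is at most*

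$$14\,m^{5/4}n^2\,\kappa^{1/4}\log(30\kappa).$$

The procedure of Section 4.2 uses $\sigma$ to scale $A$. Any positive lower bound may be used instead, both there and in the definition of $\kappa$.

**Theorem 2.** *There is an absolute constant $c_0>0$ for which the following hold.*

*(a) There are nonsingular $n\times n$ matrices, with $\kappa$ arbitrarily large and $n=O(\log\kappa)$, such that for every distribution of $y^0$ on $\mathbb R^n\setminus\{0\}$, some $y$ requires at least $c_0\kappa^{1/4}/(\log\kappa)^{3/2}$ expected steps.*

*(b) There are nonsingular $n\times n$ matrices, with $\kappa$ arbitrarily large and $n=O(\log\kappa)$, such that for every distribution of $y^0$ on $\Omega\setminus\{0\}$, some $y$ requires at least $c_0\kappa^{1/2}/(\log\kappa)^{2}$ expected steps.*

Thus $1/4$ is the least exponent in a bound of the form $\mathrm{poly}(m,n,\log\kappa)\,\kappa^{a}$, among all starting rules that do not look at the data. For $m=n$ the exponent in (b) is also attained (Section 4.1). The powers of $m$ and $n$ are not claimed to be optimal. The theorems concern this algorithm; convex quadratic programs can of course be solved in polynomial time by other methods.

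The algorithm is a parametric form of the complementary pivoting of Lemke (1965), which can take exponentially many pivots even for symmetric positive definite matrices (Fathi, 1979). Exponential examples are also known for the related Lasso path (Mairal and Yu, 2012) and for the Lawson–Hanson algorithm (Disser and Mosis, 2026). Smoothed bounds for the Lasso path (Li and Singer, 2018; Sharma, 2026) require Gaussian noise in the matrix, and such noise would change the shape assumption. Fujishige et al. (2023) bound other active-set methods for nonnegative least squares by a polynomial in the dimensions and a circuit imbalance measure. We know of no earlier bound for the mixed primal–dual bases algorithm that holds for all $A$ and $y$ and is polynomial in $m$, $n$ and $\kappa$, even for $m=n$.

The closest methods come from linear programming. Brunsch and Röglin (2013) and Dadush and Hähnle (2016) count the cones of a normal fan that are met by a random segment. The latter bound is essentially linear in the reciprocal width of the cones. Huiberts et al. (2023), Bach and Huiberts (2025) and Bach et al. (2025) gain a square root for perturbed linear programs by balancing two geometric estimates, and our use of the Cauchy–Schwarz inequality is in that spirit. Here the two estimates come from the primal and the dual vector of one constraint, and no perturbation of the problem is needed.

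Section 2 describes the walls between sectors, and Section 3 counts the walls met by a random ray. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5. The examples are treated in Section 6.

## 2. The sectors and their walls

Put $K=\kappa^{1/4}$ and $\ell=1+\log(2K^2)$, so that $\ell\le\frac12\log(30\kappa)$. After multiplying $A$ by a positive constant, we may assume in Sections 2–4 that

$$\|A\|\le K,\qquad \|c\|\le K\|\Gamma_Jc\|\quad\text{for all independent } J \text{ and all } c. \tag{2}$$

For $m>n$ the edges of $\Omega$ cannot in general be paired with the $\gamma^j$. A pairing is recovered in $\mathbb R^m$, using the complementary cones of linear complementarity theory (see Cottle et al., 1992). Let $G=\Gamma'\Gamma$, let $e^j$ be the $j$th unit vector of $\mathbb R^m$, and put

$$g^j=A\gamma^j=-Ge^j .$$

For independent $J$, the vectors $g^j$ ($j\in J$) and $e^j$ ($j\notin J$) form a basis of $\mathbb R^m$, the *mixed basis* $J$. Indeed, each $q\in\mathbb R^m$ has a unique expression

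$$q=s-G\lambda,\qquad \lambda_j=0\ (j\notin J),\qquad s_j=0\ (j\in J), \tag{3}$$

in which $\lambda_J=-G_{JJ}^{-1}q_J$. The *sector* $C_J$ is the open cone on which all $m$ coefficients in this basis are positive.

If $q=Ax$, then $\Gamma\lambda$ is the projection of $x$ onto the column space of $\Gamma_J$, and $s=A(x-\Gamma\lambda)$. The optimality conditions for (1) therefore give

$$Ax\in\overline{C}_J\ \Longrightarrow\ \Pi(x|\Omega)=x-\Gamma\lambda. \tag{4}$$

The set $\{x:Ax\in\overline C_J\}$ is the closure of the sector $\Omega_J$ of Meyer (1999).

Suppose that $j\notin J$ and $J\cup\{j\}$ is independent. The *wall* $Z(J,j)$, of *index* $j$, consists of the combinations with positive coefficients of the $g^i$, $i\in J$, and the $e^i$, $i\notin J\cup\{j\}$. It is a common facet of $C_J$ and $C_{J\cup\{j\}}$, without its relative boundary.

Write the component of $\gamma^j$ orthogonal to the columns of $\Gamma_J$ as $d\nu$, with $d>0$ and $\|\nu\|=1$. Let $w$ be the vector supported on $J\cup\{j\}$ with $\Gamma w=\nu$. We write $d_Z,\nu_Z,w_Z$ when the wall $Z$ has to be named.

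**Proposition 1.** *(a) The wall $Z(J,j)$ lies in the hyperplane $w'q=0$, and*

$$w'e^j=1/d,\qquad w'g^j=-d,\qquad w'Ax=-\langle\nu,x\rangle\quad(x\in\mathbb R^n). \tag{5}$$

*In particular, $C_J$ and $C_{J\cup\{j\}}$ lie on opposite sides of it.*

*(b) Distinct sectors are disjoint. A line parallel to $e^j$, or to $g^j$, meets at most one wall of index $j$.*

**Proof.** We have $w_j=1/d$ and $w'Ax=-\langle\Gamma w,x\rangle$. Taking $x=\gamma^i$ for $i\in J\cup\{j\}$ proves (a).

For (b), take points $q=s-G\lambda$ and $\tilde q=\tilde s-G\tilde\lambda$ on walls $Z(J,j)$ and $Z(\tilde J,j)$. Put $\Delta s=s-\tilde s$ and $\Delta\lambda=\lambda-\tilde\lambda$; both have $j$th coordinate zero. If $q-\tilde q=\xi e^j$, then $\Delta\lambda'\Delta s=\|\Gamma\Delta\lambda\|^2$. If $q-\tilde q=\xi g^j$, then $\Delta s=G(\Delta\lambda-\xi e^j)$, so $\Delta\lambda'\Delta s=\|\Gamma(\Delta\lambda-\xi e^j)\|^2$. In both cases

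$$0\le\Delta\lambda'\Delta s=-\lambda'\tilde s-\tilde\lambda's .$$

Hence $\lambda'\tilde s=\tilde\lambda's=0$, which forces $J=\tilde J$. The same computation with $q=\tilde q\in C_J\cap C_{\tilde J}$ shows that the sectors are disjoint. □

By (5), a wall that is nearly parallel to $g^j$ is far from parallel to $e^j$, and conversely. This is the source of the exponent $1/4$.

Vectors $p\in\mathbb R^m$ will be measured by the seminorm

$$\|p\|_*=\max_J\,(p_J'G_{JJ}^{-1}p_J)^{1/2},$$

the maximum being over nonempty independent sets. If $\lambda$ is given by (3) with $q=p$, and $v$ has independent support, then

$$\|\Gamma\lambda\|\le\|p\|_*,\qquad |v'p|\le\|\Gamma v\|\,\|p\|_* . \tag{6}$$

The first inequality follows from the formula for $\lambda_J$, and the second from Cauchy–Schwarz. Also $\|Ax\|_*\le\|x\|$, and (2) gives $\|p\|_*\le K\sqrt n\max_i|p_i|$.

## 3. Projections along a ray

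Fix $y$ and consider the ray $p+\tau Ay$, $\tau\ge0$. Call $p$ *generic* if there is no mixed basis in which two coefficients of $p+\tau Ay$ vanish at the same $\tau$. The other vectors $p$ lie in finitely many proper subspaces, each spanned by $Ay$ and $m-2$ basis vectors.

Let $N(p)$ be the number of walls that satisfy $\langle\nu,y\rangle\ne0$ and meet the ray at some $\tau>0$.

**Proposition 2.** *Let $p$ be generic, and suppose that $p+\tau_0Ay$ lies in a sector, where $\tau_0\ge0$. From $\tau_0$ on, the ray passes through finitely many sectors, and each passage is through a different wall counted by $N(p)$. The closure of the last sector contains $Ay$.*

**Proof.** When the ray leaves $C_J$, exactly one coefficient vanishes, and its slope is negative. If it is $\lambda_j$, the point lies on $Z(J\setminus\{j\},j)$. If it is $s_j$, the slope is $-\langle\gamma^j,\tilde y\rangle$, where $\tilde y$ is the component of $y$ orthogonal to the columns of $\Gamma_J$. Then $J\cup\{j\}$ is independent, and the point lies on $Z(J,j)$.

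In either case $w'q$ is a nonzero multiple of the vanishing coefficient. So $\langle\nu,y\rangle\ne0$, and the ray enters the sector on the other side. Sectors are convex, so none is entered twice. In the last one all slopes are nonnegative, and these slopes are the coefficients of $Ay$. □

By (5), the ray crosses a wall at speed $|\langle\nu,y\rangle|$. The next proposition bounds this speed by a function of $\tau$ whose integral does not grow with $y$. The principle that only $n$ scales matter, each of logarithmic length $O(\ell)$, is familiar from the analysis of the central path by Vavasis and Ye (1996).

**Proposition 3.** *Fix $y$, an index $j$, and $W>0$. There is a measurable function $F(\tau,p)\ge0$ with the following properties.*

*(i) Adding a multiple of $e^j$ or $g^j$ to $p$ does not change $F$.*

*(ii) $\int_0^\infty F(\tau,p)\,d\tau\le nW\ell$ for all $p$.*

*(iii) If $p$ is generic, $\|p\|_*\le W$, $\tau>0$, and $p+\tau Ay$ lies on a wall $Z$ of index $j$, then $|\langle\nu_Z,y\rangle|\le F(\tau,p)$.*

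**Proof.** Let $\hat\rho$ be the projection of $y$ onto the cone generated by the $\gamma^i$ with $i\ne j$. Put $\hat\theta=y-\hat\rho$ and

$$\Lambda=\{\lambda\ge0:\ \lambda_j=0,\ \Gamma\lambda=\hat\rho\}.$$

If $p'\lambda$ does not have a unique minimizer on $\Lambda$, set $F(\cdot,p)=0$. Otherwise let $\hat\lambda$ be the minimizer. It is a vertex of $\Lambda$, so its support $I$ is independent. Moreover $\langle\gamma^i,\hat\theta\rangle=0$ for $i\in I$, because these inner products are nonpositive and $\langle\hat\rho,\hat\theta\rangle=0$.

List $1,\dots,m$ in nondecreasing order of $|\langle\gamma^i,\hat\theta\rangle|$, with $I$ first and other ties settled by index. Let $H$ consist of those $i$ for which $\gamma^i$ is not in the span of its predecessors. Then $H$ is independent and contains $I$. Define

$$z_i=\hat\lambda_i+|\langle\gamma^i,\hat\theta\rangle|,\qquad 
F(\tau,p)=\sum_{i\in H:\ \tau z_i\le 2KW}\min\{W/\tau,\ Kz_i\}.$$

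This depends on $p$ only through $\hat\lambda$, which takes finitely many values, each on a Borel set. Both $\lambda'e^j=0$ and $\lambda'g^j=-\langle\hat\rho,\gamma^j\rangle$ are constant on $\Lambda$, which proves (i). A term with $z_i>0$ has integral $W+W\log(2K^2)=W\ell$, and $|H|\le n$. This proves (ii).

For (iii), let $Z=Z(J,j)$. Delete row $j$ of $A$ and coordinate $j$ of $p$. In every mixed basis whose index set omits $j$, this only discards the coefficient $s_j$. So the reduced ray is generic and, at time $\tau$, lies in the reduced sector $J$. Follow it for $u\ge\tau$ as in Proposition 2, and let $\lambda(u),s(u)$ be its coefficient vectors, extended by zero in coordinate $j$.

The function $\lambda(u)$ is continuous. On each piece it has the form $a+ub$, where $\|\Gamma a\|\le W$ and $\|a\|\le KW$ by (6) and (2). On the last piece, $b\in\Lambda$ by (4). For $u$ inside that piece and any $\lambda\in\Lambda$,

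$$p'\lambda=s(u)'\lambda+\langle\hat\rho,\ uy-\Gamma\lambda(u)\rangle .$$

The last term does not depend on $\lambda$. The term $s(u)'\lambda$ is nonnegative, and it vanishes exactly when $\lambda$ is supported on the last independent set, that is, when $\lambda=b$. Thus the minimizer is unique, and $\hat\lambda=b=\lim_{u\to\infty}\lambda(u)/u$. Integrating $\frac{d}{du}(\lambda(u)/u)=-a/u^2$ from $\tau$ to $\infty$ gives

$$\|\lambda(\tau)-\tau\hat\lambda\|\le KW,\qquad\|\Gamma\lambda(\tau)-\tau\hat\rho\|\le W. \tag{7}$$

For $i\in I\setminus J$ we have $\lambda_i(\tau)=0$, so $\tau z_i\le KW$ by (7). Since $\nu\perp\gamma^i$ for $i\in J$,

$$|\langle\nu,\hat\rho\rangle|\le K\sum_{i\in I:\ \tau z_i\le2KW}z_i . \tag{8}$$

For $i\in J\cup\{j\}$, coordinate $i$ of (3) on the wall reads $p_i=\langle\gamma^i,\tau y-\Gamma\lambda(\tau)\rangle$. By (6), $|p_i|\le KW$. Together with (7) this yields $\tau|\langle\gamma^i,\hat\theta\rangle|\le2KW$. Each such $\gamma^i$ is spanned by vectors indexed by members of $H$ that come no later in the list. Therefore $\nu=\sum c_i\gamma^i$, summed over the $i\in H$ with $\tau|\langle\gamma^i,\hat\theta\rangle|\le 2KW$, and $|c_i|\le K$ by (2). Hence

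$$|\langle\nu,\hat\theta\rangle|\le K\sum_{i\in H\setminus I:\ \tau z_i\le2KW}z_i . \tag{9}$$

Finally, $\tau|\langle\nu,y\rangle|=|w'p|\le W$ by (5) and (6). So $|\langle\nu,y\rangle|$ is at most the smaller of $W/\tau$ and the sum of the right sides of (8) and (9). This is at most $F(\tau,p)$. □

Say that a random vector $p$ has *concentration at most $\omega$ along $a$* if the following holds. One can write $p=\tilde p+\xi a$ so that, conditionally on some random variables that determine $\tilde p$, the scalar $\xi$ has a density bounded by $D$, where $ED\le\omega$. This property is preserved when an independent vector is added to $p$, and when a linear map is applied to both $p$ and $a$.

**Proposition 4.** *Let $p$ have a density in $\mathbb R^m$ and satisfy $\|p\|_*\le W$ almost surely. Suppose that, for each $j$, its concentration is at most $\omega_j$ along $e^j$ and at most $\bar\omega_j$ along $g^j$. Then for every $y$,*

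$$EN(p)\le nW\ell\sum_{j=1}^m(\omega_j\bar\omega_j)^{1/2}.$$

**Proof.** Fix $j$. Let $Z$ range over the walls of index $j$ with $\langle\nu_Z,y\rangle\neq0$, and let $\mathcal E_Z$ be the event that the ray meets $Z$ at a positive time. Take $a=e^j$ or $a=g^j$, write $p=\tilde p+\xi a$, and condition as in the definition.

Call $\xi$ admissible if $\tilde p+\xi a$ is generic and has seminorm at most $W$; this holds almost surely. Let $T_Z$ be the set of $\tau>0$ such that $\tilde p+\xi a+\tau Ay\in Z$ for some admissible $\xi$. By Proposition 1(b), the sets $T_Z$ are disjoint.

The variables $\xi$ and $\tau$ are related by

$$w_Z'\tilde p+\xi\,w_Z'a=\tau\langle\nu_Z,y\rangle .$$

So the conditional probability of $\mathcal E_Z$, multiplied by $|w_Z'a|$, is at most

$$D\int_{T_Z}|\langle\nu_Z,y\rangle|\,d\tau\le D\int_{T_Z}F(\tau,\tilde p)\,d\tau,$$

by parts (i) and (iii) of Proposition 3. Sum over $Z$, apply part (ii), and take expectations. By (5), the two choices of $a$ give

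$$\sum_Z\frac{P(\mathcal E_Z)}{d_Z}\le\omega_j\,nW\ell,\qquad\sum_Z d_Z\,P(\mathcal E_Z)\le\bar\omega_j\,nW\ell .$$

The Cauchy–Schwarz inequality now gives $\sum_ZP(\mathcal E_Z)\le nW\ell(\omega_j\bar\omega_j)^{1/2}$. Summing over $j$ completes the proof. □

Two distributions will be used.

**Proposition 5.** *Let $c\ne0$.*

*(a) A uniform point of the ball of radius $R$ in $\mathbb R^n$ has concentration at most $\|c\|\sqrt{n/\pi}/R$ along $c$.*

*(b) A vector with independent coordinates of density $2\sin^2(\pi t)$ on $[0,1]$ has concentration at most $\pi\|c\|$ along $c$.*

**Proof.** Let $\phi$ be the joint density, and condition on the component orthogonal to $c$. Then we may take

$$ED=\|c\|\int_{c^\perp}\sup_\xi\phi(x+\xi c)\,dx .$$

In (a) the integral equals $V_{n-1}/(RV_n)$, where $V_n$ is the volume of the unit ball. Log-convexity of the gamma function gives $V_{n-1}/V_n\le\sqrt{(n+1)/(2\pi)}\le\sqrt{n/\pi}$.

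In (b), $\phi$ is continuously differentiable with compact support, so $ED\le\frac12\int|c'\nabla\phi|=\frac12E|c'\nabla\log\phi|$. The coordinates of $\nabla\log\phi$ are independent, with mean zero and variance $8\pi^2\int_0^1\cos^2(\pi t)\,dt=4\pi^2$. Hence $ED\le\pi\|c\|$. □

## 4. The algorithm with a random start

The segment from $y^0$ to $y$ can be parametrized as $(y^0+\tau y)/(1+\tau)$. Since sectors are cones, the algorithm follows the ray $Ay^0+\tau Ay$. The square case is treated first, because there Proposition 4 applies directly. All balls are centred at the origin.

### 4.1. The case m = n

Let $A$ be nonsingular. The edges of $\Omega$ are $\delta^j=A^{-1}e^j$. If $y^0$ is uniform in the unit ball, then $p=Ay^0$ has a density and $\|p\|_*\le1$. By Propositions 2, 4 and 5(a), the expected number of steps along the segment is at most

$$\frac{n^{3/2}\ell}{\sqrt\pi}\sum_{j=1}^n\big(\|\gamma^j\|\,\|\delta^j\|\big)^{1/2}\le n^{5/2}\kappa^{1/4}\ell .$$

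This count presumes that the sector of $y^0$ is known. It is found in Section 4.2.

To start in the constraint cone instead, take $J=\emptyset$ and $y^0=\sum u_j\delta^j$, with $u$ as in Proposition 5(b). Then $p=u$, and Proposition 4 applies with $W=K\sqrt n$, $\omega_j=\pi$ and $\bar\omega_j=\pi K^2$. The expected number of steps is at most $\pi n^{5/2}\kappa^{1/2}\ell$, which attains the exponent in Theorem 2(b).

### 4.2. The general case

When $m>n$, the vector $Ay^0$ has no density in $\mathbb R^m$, and ties can persist under small changes of $y^0$ and $y$. For example, let $\gamma^j=(\cos(2\pi j/5),\sin(2\pi j/5),-1)'$ for $j=1,\dots,5$. Start with $J=\{1,2,3\}$ and $y^0$ interior to the cone generated by $\gamma^1,\gamma^2,\gamma^3$. Let $y$ be interior to the cone generated by $\gamma^1,\gamma^3,\gamma^4$. After index 2 is removed, the current point has projection zero on $\Omega$, and indices 4 and 5 tie with step length zero.

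One auxiliary random vector will serve both to find the starting set and to break ties. With $A$ scaled as in (2), the procedure has three stages. It applies to all $m$ and $n$, and only the last stage involves the data.

*Stage 1.* Begin with $J=\emptyset$, for which $\det G_{JJ}=1$. As long as adding, removing or replacing one index more than doubles $\det G_{JJ}$, make such a change. Call the final set $J_*$. Draw $u\in\mathbb R^m$ as in Proposition 5(b), and put

$$p=\sum_{j\in J_*}u_jg^j+\sum_{j\notin J_*}u_je^j\in C_{J_*}.$$

*Stage 2.* Independently, draw $y^0$ with uniformly distributed direction. Follow the ray $p+\tau Ay^0$ from $C_{J_*}$ to its last sector $C_{J_0}$.

*Stage 3.* Start at $J=J_0$. Let $a_i,b_i,c_i$ be the coefficients of $Ay^0$, $p$ and $Ay$ in the current mixed basis. If all $c_i\ge0$, stop and return the projection given by (4). Otherwise, among the indices with $c_i<0$, choose the one for which

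$$(-a_i/c_i,\ -b_i/c_i) \tag{10}$$

is lexicographically least. Remove it from $J$ if it is in $J$, add it otherwise, and repeat.

Minimizing the first entry of (10) is the ratio test (16)–(17) of Meyer (1999), written in the parameter $\tau$. The second entry is consulted only at a tie, as in the classical lexicographic rule. Stage 3 is therefore Meyer's algorithm on the segment from $y^0$ to $y$, completed by a rule for ties.

The purpose of Stage 1 is the following known property of locally maximal determinants; compare Gu and Eisenstat (1996), Mehrmann and Poloni (2012), and Poloni and Strabić (2015). The short proof is included.

**Proposition 6.** *In the mixed basis $J_*$, every coefficient of every $e^j$ and $g^j$ has absolute value at most 2.*

**Proof.** Write $J=J_*$ and $M=G_{JJ}^{-1}$. For $j\notin J$, write $\gamma^j=\sum_{i\in J}c_{ij}\gamma^i+\tilde\gamma^j$, with $\tilde\gamma^j$ orthogonal to the columns of $\Gamma_J$. Adding $j$ multiplies the determinant by $\|\tilde\gamma^j\|^2$. Removing $i$ multiplies it by $M_{ii}$, and replacing $i$ by $j$ multiplies it by at least $c_{ij}^2$. All three numbers are thus at most 2, and consequently $|\langle\tilde\gamma^l,\tilde\gamma^j\rangle|\le2$ and $|M_{li}|\le2$. The claim follows from the identities, for $j\notin J$ and $i\in J$,

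$$g^j=\sum_{l\in J}c_{lj}g^l-\sum_{l\notin J}\langle\tilde\gamma^l,\tilde\gamma^j\rangle e^l,\qquad 
e^i=-\sum_{l\in J}M_{li}g^l-\sum_{l\notin J}c_{il}e^l .\qquad\square$$

Rule (10) amounts to adding $\varepsilon p$ to the ray, with $\varepsilon$ very small. Applied directly, Proposition 4 would give a bound that diverges as $\varepsilon\to0$. The next proposition allows us to take $\varepsilon=1$ instead.

**Proposition 7.** *Fix $y$, and fix $p$ with $\|p\|_*\le W$. Let $y^0$ and $x$ be uniform in the balls of radii $nW$ and $(n+1)W$ in $\mathbb R^n$. For $0<\varepsilon<1$,*

$$EN(\varepsilon p+Ay^0)\le(1+1/n)^n\,EN(p+Ax).$$

**Proof.** For a wall $Z=Z(J,j)$, put

$$X_\varepsilon=\{v\in\mathbb R^n:\ \varepsilon p+Av+\tau Ay\in Z\text{ for some }\tau>0\},$$

and suppose that this set is nonempty. Write a corresponding point of $Z$ as $s+A\Gamma\lambda$. Then $p+A(v+\tau y-\Gamma\lambda)/\varepsilon=s/\varepsilon$, so the polyhedron

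$$\{\theta:\ p+A\theta\ge0,\text{ with equality in the coordinates }J\cup\{j\}\}$$

is nonempty. Its point $\theta$ of least norm lies in the span of those $\gamma^i$ for which $\langle\gamma^i,\theta\rangle=p_i$. Write $\theta=\Gamma c$, where $c$ has independent support among these indices. Then $\|\theta\|^2=c'p\le W\|\theta\|$ by (6), so $\|\theta\|\le W$.

Now $p+A\theta\in\overline Z$ and $Z+\overline Z\subseteq Z$. Adding $(1-\varepsilon)(p+A\theta)$ shows that $X_\varepsilon+(1-\varepsilon)\theta\subseteq X_1$. The same translation takes the smaller ball into the larger one. Comparing volumes gives $P(y^0\in X_\varepsilon)\le(1+1/n)^nP(x\in X_1)$. Sum over the walls with $\langle\nu,y\rangle\ne0$. □

**Proof of Theorem 1.** In Stage 1 the determinant never exceeds $K^{2n}=\kappa^{n/2}$. Counting a replacement as two steps, this stage takes at most $n\log_2\kappa$ steps.

Put $W=2K\sqrt n$. The first sum defining $p$ is $A\Gamma_{J_*}u_{J_*}$, and the second has coordinates in $[0,1]$. Each has seminorm at most $K\sqrt n$, so $\|p\|_*\le W$.

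For each $j$, one of $e^j,g^j$ belongs to the basis $J_*$. By Proposition 6, the other has a coefficient vector of norm at most $2\sqrt m$. By Proposition 5(b), the concentrations of $p$ along these two vectors are at most $\pi$ and $2\pi\sqrt m$. Condition on $y^0$ and apply Propositions 2 and 4 with $y^0$ in place of $y$. The expected number of steps in Stage 2 is at most

$$nW\ell\cdot m\pi(2\sqrt m)^{1/2}\le8.9\,m^{5/4}n^{3/2}K\ell . \tag{11}$$

The steps taken do not depend on the length of $y^0$, so in Stage 3 we may take $y^0$ uniform in the ball of radius $nW$. Let $\varepsilon$ run through $1/2,1/3,\dots$. With probability one, all the vectors $\varepsilon p+Ay^0$ are generic for $y$. By Stage 2, they lie in $C_{J_0}$ once $\varepsilon$ is small.

The ray $\varepsilon p+Ay^0+\tau Ay$ leaves a sector at the least of the times $-(a_i+\varepsilon b_i)/c_i$ with $c_i<0$. By genericity these times are distinct. There are finitely many bases, so for small $\varepsilon$ their order is, in every basis, the lexicographic order of (10). Stage 3 thus visits the same sets as this ray for all small $\varepsilon$. By Proposition 2 and (4), it stops at $\Pi(y|\Omega)$ after at most $\liminf_{\varepsilon\to0}N(\varepsilon p+Ay^0)$ steps.

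By Fatou's lemma and Proposition 7, the expectation of this number is at most $2.72\,EN(p+Ax)$. Here $x$ is independent of $p$ and uniform in the ball of radius $(n+1)W$. The vector $p+Ax$ has a density, and its seminorm is at most $(n+2)W$. Its concentration along $e^j$ is at most $2\pi\sqrt m$, using the randomness of $p$. Its concentration along $g^j=A\gamma^j$ is, using the randomness of $x$, at most

$$\frac{K\sqrt{n/\pi}}{(n+1)W}=\frac1{2\sqrt\pi\,(n+1)} .$$

Proposition 4 bounds the expected number of steps in Stage 3 by

$$2.72\,n(n+2)W\ell\cdot m\Big(\frac{\sqrt{\pi m}}{n+1}\Big)^{1/2}\le15.4\,m^{5/4}n^2K\ell , \tag{12}$$

where we used $(n+2)\sqrt{n/(n+1)}\le3n/\sqrt2$. Add $n\log_2\kappa$, (11) and (12), and recall that $\ell\le\frac12\log(30\kappa)$. The total is at most $14\,m^{5/4}n^2K\log(30\kappa)$. □

## 5. Lower bounds for arbitrary starting rules

The construction uses repeated folding, as in the examples descending from Klee and Minty (1972). Two further features are needed: the folds must cost little in condition number, and every possible starting direction must drive some chain of folds.

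Fix $k\ge1$ and put

$$h=\frac1{15k},\qquad\alpha=2+15h,\qquad\beta=1+10h .$$

We define a skew-symmetric matrix $S$ whose rows and columns are indexed by black and white variables. Each entry listed below has its negative in the transposed position, and all other entries are zero.

A *chain* has variables $x_0,\dots,x_k$ and $v_1^\pm,\dots,v_k^\pm$, with

$$S(v_i^\pm,x_i)=1,\qquad S(v_i^\pm,x_{i-1})=\mp\alpha .$$

In a black chain the $x_i$ are black and the $v_i^\pm$ are white. In a white chain the colours are reversed. A *group* consists of one black chain, one white chain, and an extra white variable $b^\circ$ for each of their black variables $b$, with $S(b^\circ,b)=-1$.

Take three groups in cyclic order. Each variable $\zeta$ *drives* the chain of the opposite colour in the preceding group, and we set $S(\zeta,x_0)=-h$ for the variable $x_0$ of that chain. This is the only link between $\zeta$ and the chain it drives.

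There are $n=9(3k+1)$ variables, and nonzero entries join only variables of opposite colours. Every absolute row sum is at most 10, so $\|S\|\le10$.

List the black variables first, use subscripts 1 and 2 for the two blocks, and let $T=S_{21}$. For $0<\varepsilon<1$ define

$$\Gamma=\varepsilon^{-1/2}\begin{pmatrix}I&T'\\0&\varepsilon I\end{pmatrix},\qquad A=-\Gamma',\qquad Lq=\begin{pmatrix}-q_1/\varepsilon\\q_2-Tq_1/\varepsilon\end{pmatrix}.$$

The block matrix has norm between 1 and 11, and its inverse has norm between $1/\varepsilon$ and $11/\varepsilon$. Therefore

$$\varepsilon^{-2}\le\kappa\le11^4\varepsilon^{-2}. \tag{13}$$

Solving the first block of equations for $z_1$ shows that

$$r=q+(\varepsilon I+S)z\iff Lq=s-G\lambda,\quad\text{where }\lambda=(r_1,z_2),\ s=(z_1,r_2). \tag{14}$$

Call $z$ a *strict solution* for $q$ if $z$ and the vector $r$ in (14) are nonnegative and exactly one of them is positive in each coordinate. Then $Lq$ lies in a sector, and different supports of $z$ give different sectors.

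**Proposition 8.** *Let $c>0$ satisfy $14\,\varepsilon c\,4^k\le h^2$. For each variable $\zeta$ and each $f_0\in\{h,-h\}$ there is a vector $q$ with the following property. Suppose that $\|f\|_\infty=h$ and $f(\zeta)=f_0$, and that $4|f(x_i)|+\varepsilon\le c$ for the variables $x_0,\dots,x_k$ of the chain driven by $\zeta$. Then $\{L(q+tf):t>0\}$ meets at least $2^k$ sectors.*

**Proof.** Put $c_{k+1}=0$ and $c_i=2c+2\alpha c_{i+1}$ for $i=k,\dots,1$. Since $2<\alpha\le3$ and $(2\alpha)^k\le1.65\cdot4^k$, we have $c_i\le1.1\,c\,4^k$. With $U=7c\,4^k/h$ it follows that

$$2c_i\le U,\qquad c+2\alpha c_1\le hU,\qquad\varepsilon U\le h/2 .$$

Fix signs $\eta_1,\dots,\eta_k$. In the chain driven by $\zeta$, write $v_i$ for $v_i^{\eta_i}$. Consider the following equations in $t,\zeta,x_0,\dots,x_k,v_1,\dots,v_k$, for $1\le i\le k$, where the term $\eta_{k+1}\alpha v_{k+1}$ is zero:

$$
\begin{aligned}
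\eta_i\alpha x_{i-1}&=\beta+tf(v_i)+\varepsilon v_i+x_i,\qquad x_k=0,\\
v_i&=c_i+tf(x_i)+\varepsilon x_i+\eta_{i+1}\alpha v_{i+1},\\
-h\zeta&=tf(x_0)+\varepsilon x_0+\eta_1\alpha v_1,\\
(t-2)f_0&=hx_0-\varepsilon\zeta .
\end{aligned} \tag{15}
$$

Solving each equation for the unknown on its left side defines a continuous map on the box

$$|x_i|\le1,\qquad0\le v_i\le2c_i,\qquad|\zeta|\le U,\qquad|t-2|\le3/2 .$$

On this box, the right side of the first equation lies in $[5h,\alpha]$, and that of the equation for $v_i$ lies in $[c,2c_i-c]$. The last two right sides are bounded in absolute value by $hU$ and $3h/2$. The map therefore takes the box into itself. By Brouwer's theorem, (15) has a solution in the box, and at this solution $t>0$, $v_i>0$ and $\eta_ix_{i-1}>0$.

Let $\tilde z$ have these values for $\zeta$, the $x_i$ and the $v_i$, and be zero elsewhere. Put $R=U+2$, so that $\|\tilde z\|_\infty<R$. Define $\tilde q$ to be $\beta$ at $v_i^\pm$, $c_i$ at $x_i$ for $i\ge1$, zero at $x_0$, $-2f_0$ at $\zeta$, and $11R$ at every other variable. Put

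$$r=\tilde q+tf+(\varepsilon I+S)\tilde z .$$

By (15), $r$ vanishes at $\zeta$, the $x_i$ and the $v_i$. At $v_i^{-\eta_i}$ it is at least $\beta-4h-1+\eta_i\alpha x_{i-1}>0$. At every remaining variable it is at least $11R-4h-10R>0$.

Let $\chi$ be the indicator vector of $\{\zeta,x_0,\dots,x_k\}$, and set

$$z=\tilde z+R\chi,\qquad q=\tilde q-R(\varepsilon I+S)\chi .$$

Then $z$ is a strict solution for $q+tf$, with the same $r$. The vector $q$ depends only on $\zeta$ and $f_0$, while the $2^k$ sign patterns give distinct supports of $z$. □

**Proof of Theorem 2.** For $y^0\ne0$, let $f$ be the positive multiple of $L^{-1}Ay^0$ with $\|f\|_\infty=h$. Let $\zeta$ be the first variable with $|f(\zeta)|=h$. For any distribution of $y^0$, one of the $2n$ possible pairs $(\zeta,f(\zeta))$ has probability at least $1/(2n)$. Take the vector $q$ of Proposition 8 for that pair, and put $y=A^{-1}Lq$.

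Suppose that this pair occurs and the hypotheses of Proposition 8 hold. Then the image under $A$ of the segment from $y^0$ to $y$ meets $2^k$ open sectors. A point of one sector is in the closure of no other, so the algorithm must visit all of them, however it breaks ties. The expected number of steps is then at least

$$\frac{2^k-1}{18(3k+1)} . \tag{16}$$

It remains to choose $c$ and $\varepsilon$ so that the hypotheses always hold.

For (a), take $c=5h$ and $\varepsilon=h/(70\cdot4^k)$. The hypotheses hold for every $f$. By (13), $\kappa\ge16^k$ and $\kappa^{1/4}=O(2^k\sqrt k)$. So $n=O(\log\kappa)$, and (16) is at least a constant times $\kappa^{1/4}/(\log\kappa)^{3/2}$.

For (b), take $\varepsilon=h/(6\cdot2^k)$ and $c=2\varepsilon$. If $y^0\in\Omega$, then $s=Lf\ge0$, with $f_1=-\varepsilon s_1$ and $f_2=s_2-Ts_1$. For a black variable $b$, row $b^\circ$ of $T$ is nonpositive and has the entry $-1$ at $b$. Hence $s(b)\le f(b^\circ)\le h$, and $|f(b)|\le\varepsilon h$. It follows that $\zeta$ is white and drives a black chain, in which $4|f(x_i)|+\varepsilon\le2\varepsilon$. So the hypotheses hold again. By (13), $\kappa\ge4^k$ and $\kappa^{1/2}=O(k2^k)$. Thus $n=O(\log\kappa)$, and (16) is at least a constant times $\kappa^{1/2}/(\log\kappa)^2$. □

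## 6. Applications

In Examples 1 and 2 with equally spaced design points, the rows of $A$ can be taken, up to sign, from the following list of $n+2$ rows: the second differences, the end values $\theta_1$ and $\theta_n$, and the end slopes $\theta_2-\theta_1$ and $\theta_n-\theta_{n-1}$. The same holds for convex regression and for increasing convex regression.

**Proposition 9.** *Let $n\ge4$, and let the rows of $A$ be, up to sign, distinct members of this list. Then $\kappa=O(n^4)$. Consequently, for every data vector, the procedure of Section 4.2 finds the exact unweighted least-squares fit in $O(n^{17/4}\log n)$ expected steps.*

**Proof.** The absolute row and column sums are bounded, so $\|A\|=O(1)$. Any independent set of rows extends to a basis $H$ drawn from the list, and extending it cannot increase the least singular value. Let $A_H$ be the matrix with these rows. It is enough to show that $\|A_H\theta\|\le1$ implies $\max_i|\theta_i|=O(n^{3/2})$, for then $1/\sigma=O(n^2)$.

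Let $\theta^*$ have $\theta_1^*=\theta^*_2=0$, the same second differences as $\theta$ in the rows belonging to $H$, and zero second differences elsewhere. Its slopes are $O(n^{1/2})$ and its values are $O(n^{3/2})$.

If $H$ omits $r$ second differences, it contains $r+2$ end rows, so $r\le2$. The vector $\theta-\theta^*$ is linear between $r+2$ nodes, namely the two ends and the $r$ omitted positions. An end value in $H$ bounds $\theta-\theta^*$ at that end by $O(n^{3/2})$. An end slope in $H$ gives the same bound for the difference between its values at that end and at the adjacent node.

For $r=2$ the four end rows bound all the nodal values, and for $r=1$ any three of them do. For $r=0$, independence forces one of the two end rows to be a value, and both nodal values are again bounded. This proves the estimate. The last assertion is Theorem 1 with $m\le n+2$. □

Weights and roughness penalties replace the sum of squares by a quadratic form with a positive definite matrix $Q$. The change of variable to (1) replaces $A$ by $AQ^{-1/2}$, which multiplies $\kappa$ by at most the condition number of $Q$. The expected number of steps for these shape constraints therefore remains polynomial in $n$, for all data, whenever that condition number is polynomial in $n$.

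## References

Bach, E., Black, A.E., Huiberts, S., Kafer, S., 2025. Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613.

Bach, E., Huiberts, S., 2025. Optimal smoothed analysis of the simplex method. arXiv:2504.04197.

Brunsch, T., Röglin, H., 2013. Finding short paths on polytopes by the shadow vertex algorithm. Proc. ICALP 2013.

Cottle, R.W., Pang, J.-S., Stone, R.E., 1992. The Linear Complementarity Problem. Academic Press, Boston.

Dadush, D., Hähnle, N., 2016. On the shadow simplex method for curved polyhedra. Discrete Comput. Geom. 56, 882–909.

Disser, Y., Mosis, N., 2026. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.

Fathi, Y., 1979. Computational complexity of LCPs associated with positive definite symmetric matrices. Math. Programming 17, 335–344.

Fraser, D.A.S., Massam, H., 1989. A mixed primal–dual bases algorithm for regression under inequality constraints. Scand. J. Statist. 16, 65–74.

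Fujishige, S., Kitahara, T., Végh, L.A., 2023. An update-and-stabilize framework for the minimum-norm-point problem. Proc. IPCO 2023.

Gu, M., Eisenstat, S.C., 1996. Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J. Sci. Comput. 17, 848–869.

Huiberts, S., Lee, Y.T., Zhang, X., 2023. Upper and lower bounds on the smoothed complexity of the simplex method. Proc. STOC 2023.

Klee, V., Minty, G.J., 1972. How good is the simplex algorithm? In: Inequalities III. Academic Press, New York, pp. 159–175.

Lemke, C.E., 1965. Bimatrix equilibrium points and mathematical programming. Management Sci. 11, 681–689.

Li, Y., Singer, Y., 2018. The well tempered Lasso. arXiv:1806.03190.

Mairal, J., Yu, B., 2012. Complexity analysis of the Lasso regularization path. arXiv:1205.0079.

Mehrmann, V., Poloni, F., 2012. Doubling algorithms with permuted Lagrangian graph bases. SIAM J. Matrix Anal. Appl. 33, 780–805.

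Meyer, M.C., 1999. An extension of the mixed primal–dual bases algorithm to the case of more constraints than dimensions. J. Statist. Plann. Inference 81, 13–31.

Poloni, F., Strabić, N., 2015. Principal pivot transforms of quasidefinite matrices and semidefinite Lagrangian subspaces. MIMS preprint, University of Manchester.

Sharma, D., 2026. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Vavasis, S.A., Ye, Y., 1996. A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Programming 74, 79–120.
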